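\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathbf I}
\newcommand{\LL}{\mathbb L}
\newcommand{\R}{\mathcal R}
\newcommand{\tX}{\tilde X}
\newcommand{\bD}{\mathbf D}
\newcommand{\bK}{\mathbf K}
\newcommand{\Sin}{\mathsf S_{\rm in}}
\newcommand{\Sout}{\mathsf S_{\rm out}}

\title{\bf Minimax subgroup learning in functional regression models with weak effects and many grouping variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Li, Liu and You (2025) introduced a change-plane model for functional responses. Their estimator of the grouping parameter converges more slowly than $n^{-3/4}$, and their theory fixes both the subgroup effect and the dimension $q$ of that parameter. We construct an estimator that has rate $n^{-1}$ in this setting, under regular designs and errors with finite variance, and we let the effect shrink and $q$ grow. Suppose that curves are observed at $M$ points, and that the effect lies in a Sobolev ball of integer order $\alpha$ and has Mahalanobis norm at least $\Delta\le1$. With $m\asymp(M/\Delta^2)^{1/(2\alpha)}$, the minimax rate is $\min\{1,\ q/(n\Delta^2)+qm/(n\Delta^2)^2\}$. This holds for regular designs, a dense grid, $m=o(n)$, and sub-Gaussian errors whose unknown covariance is a smooth part plus measurement noise. If in addition $q$ is fixed and both $\Delta$ and the rate tend to zero, we find the exact local minimax constant for truncated quadratic loss, and our estimator attains it.
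\end{abstract}

\noindent{\it Keywords:} Blockwise shrinkage; Change-plane analysis; Functional response; Minimax risk; Quasi-posterior.

\section{Introduction}

When the response of a regression is a curve, its dependence on covariates may differ between parts of the population. Change-plane analysis describes two such parts by an unknown half-space. Motivated by national COVID-19 mortality curves, Guan et al.\ (2025a) proposed the model
\begin{equation}\label{model}
Y(s)=X\T\beta(s)+\tX\T\delta(s)\,I(Z_1+Z_2\T\gamma_0>0)+\nu(s),\qquad s\in[0,1].
\end{equation}
Here $\tX\in\mathbb R^d$ is a subvector of $X\in\mathbb R^p$, $\gamma_0\in\mathbb R^q$ is the grouping parameter, and $\nu$ is a centred process. The components of $\theta=(\beta\T,\delta\T)\T$ lie in a reproducing kernel Hilbert space (RKHS). Their main theorem (Theorem 3 there) gives independent normal limits for an RKHS estimator of $\theta$ and a smoothed estimator of $\gamma_0$. Its bandwidth condition forces the latter to converge more slowly than $n^{-3/4}$. Guan et al.\ (2025b) treat a quantile version of the model.

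For scalar responses much more is known. The smoothing method is due to Seo and Linton (2007), and Mukherjee et al.\ (2020) brought its rate close to $n^{-1}$. Yu and Fan (2021) and Kang et al.\ (2022) obtained the rate $n^{-1}$ and the limit law without smoothing. Hansen (2000) and Lee et al.\ (2021) allowed a shrinking effect. For a fixed effect and growing $q$, Mukherjee, Banerjee and Ritov (2021) obtained the rate $(q/n)\log(n/q)$ for more general designs than ours. The efficiency of Bayes estimators in discontinuous models goes back to Ibragimov and Has'minskii (1981). Ohnishi and Li (2026) study a smoothed change-plane posterior.

A functional response adds a difficulty. The direction $\delta$ in which the subgroups differ is infinite-dimensional, and a weak effect cannot be estimated accurately. The closest results concern a change point in time. Korostelev and Lepski (2008) found a second, dimension-dependent term in the minimax rate for many Gaussian channels. Fischer and Picard (2020) reached that rate up to a logarithm and exploited Sobolev smoothness, for known spherical noise. Wang and Shao (2023) derived a limit law in the regime where the second term dominates. Reale, Price and Robertson (2027) found sharp error exponents for strong sparse jumps. These papers do not treat hyperplanes or regression covariates, and they do not give the minimax constant for weak jumps.

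This paper makes three contributions. First, we construct an estimator with error $O_p\{q/(n\I)\}$, where $\I$ is an explicit measure of the usable part of the effect. For a fixed effect and fixed $q$ this is the rate $n^{-1}$. It needs only a regular design and second moments, and $\theta$ is then estimated as if the subgroups were known. Second, we determine the minimax rate jointly in $n$, $M$, $q$ and the effect size, without logarithmic factors. It contains the product of $q$ and the effective dimension of the curve, and it says exactly when the hyperplane can be estimated consistently. Third, for fixed $q$ and weak effects we determine the exact minimax constant, so that no estimator improves on ours to first order. The last two results assume a Sobolev ball, a dense grid, a smooth error process, sub-Gaussian errors and an effective dimension that is $o(n)$.

Section 2 defines the estimator and Section 3 the confidence intervals. Section 4 states the theory, and Section 5 discusses its limits. All proofs are in the supplementary material that follows.

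\section{Estimation Procedure}

Each curve is observed with measurement error at common points $s_1,\dots,s_M$, on which we condition. Put $I_i(\gamma)=I(Z_{1i}+Z_{2i}\T\gamma>0)$ and $W_{i\gamma}=(X_i\T,\tX_i\T I_i(\gamma))\T$. The sample version of \eqref{model} is
\[
Y_i=\mathbf B\T X_i+\bD\T\tX_iI_i(\gamma_0)+\varepsilon_i\in\mathbb R^M,\qquad i=1,\dots,n,
\]
where $\mathbf B$ and $\bD$ have columns $\beta(s_l)$ and $\delta(s_l)$. The error $\varepsilon_i$ is the sum of $\nu_i$ and the measurement error, and has covariance matrix $\Phi$. The RKHS $\mathcal H$ has kernel $K$ and norm $\|\cdot\|_K$, and $\bK=(K(s_l,s_{l'}))$. We assume $\|\gamma_0\|\le C_0$ and search over $\Upsilon=\{\|\gamma\|\le2C_0\}$.

\subsection{The Shrinkage Estimation}

The procedure takes a $k\times M$ matrix $\Pi$, a partition of its rows into $L$ blocks, a nominal size $k_b\ge1$ for each block, and a small number $h>0$. It works with the features $V_i=\Pi Y_i$, whose coefficient matrices are $B=\mathbf B\Pi\T$ and $D=\bD\Pi\T$. A subscript $b$ selects the features in block $b$, and $z_b=k_b/n$.

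Take disjoint subsamples $\mathsf S_0,\dots,\mathsf S_3$ of size $n_0=\lceil nh\rceil$, and let $\mathsf S_4$ be the rest. Let $\hat B^{(j)}(\gamma)$ and $\hat D^{(j)}(\gamma)$ be the least squares coefficients of $V_i$ on $W_{i\gamma}$ in $\mathsf S_j$. Let $\Omega(\gamma)$ be the second moment matrix of the residual of $\tX I(\gamma)$ after linear regression on $X$, and let $\hat\Omega(\gamma)$ be its sample version in $\mathsf S_1$. Let $\Upsilon_h$ be an $h^2$-net of $\Upsilon$ with at most $(C/h^2)^q$ points. If a required inverse does not exist, the estimators are set to zero.

\begin{algorithm}[H]
\caption{Estimate $\gamma_0$ and $\theta$}
\begin{algorithmic}[1]
\STATE Let $\hat G_b(\gamma)$ be the positive semidefinite part of the symmetrization of $\hat D^{(1)}_b(\gamma)\hat D^{(2)}_b(\gamma)\T$, and let $\hat g_b(\gamma)=\tr\{\hat\Omega(\gamma)\hat G_b(\gamma)\}$. Let $\tilde\gamma$ maximize $\sum_b\hat g_b(\gamma)^2/\{\hat g_b(\gamma)+z_b\}$ over $\Upsilon_h$. Below, omitted arguments equal $\tilde\gamma$.
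\STATE Split $\mathsf S_4$ into $\Sin=\{i:|Z_{1i}+Z_{2i}\T\tilde\gamma|\le h^{1/2}\}$ and its complement $\Sout$. Compute the least squares coefficient $\hat D^{\rm out}$ from $\Sout$, and set
\[
\hat H_b=\hat G_b(\hat G_b+z_b\hat\Omega^{-1})^{-1},\quad \hat Q=\sum_b\hat H_b\hat G_b,\quad A=(\hat H_1\hat D^{\rm out}_1,\dots,\hat H_L\hat D^{\rm out}_L).
\]
\STATE Put $\ell_i=\tX_i\T A\{V_i-(\hat B^{(3)})\T X_i\}-\tX_i\T\hat Q\tX_i/2$. Let $\hat\gamma$ be the mean of the density
\[
\hat p(\gamma)\propto\exp\Big\{\sum_{i\in\Sin}\ell_iI_i(\gamma)\Big\},\qquad\|\gamma-\tilde\gamma\|\le h.
\]
\STATE Let $\hat\Theta(\gamma)$ be the least squares coefficient of $Y_i$ on $W_{i\gamma}$ in the whole sample. Set $\hat\theta(s)=\hat\Theta(\hat\gamma)w(s)$, with RKHS weights $w(s)=(\bK+M\lambda\Id)^{-1}(K(s_l,s))_{l\le M}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Subjects far from the boundary supply the direction $A$, and subjects near it locate the boundary. Thus splitting costs nothing to first order. The weights $\hat H_b$ combine the blockwise shrinkage of Efroimovich and Pinsker (1984) with the matrix shrinkage of Efron and Morris (1972). Step 1 uses cross products to remove noise bias, as do Wang and Shao (2023).
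\end{remark}

\subsection{The Weighted Estimation}

The \emph{unweighted} estimator takes $\Pi=M^{-1/2}\Id$, $L=1$ and $k_1=1$.

The \emph{weighted} estimator uses the dependence within curves and the Sobolev order $\alpha$. Cut $[0,1]$ into $k_0$ equal bins. Consider the vectors of grid values of functions that are polynomials of degree less than $\alpha$ on each bin. Let the $k\le\alpha k_0$ columns of $O$ be an orthonormal basis of this space. Let $\hat\Psi$ be the residual second moment matrix from regressing $O\T Y_i$ on $X_i$ in $\mathsf S_0$. Take
\[
\Pi=U\T\hat\Psi^{-1/2}O\T,
\]
with $U$ orthogonal and such that $\Pi\bK\Pi\T$ is diagonal with decreasing entries. Blocks consist of consecutive rows, and $k_b$ is the length of block $b$.

\section{Inference Procedure}

The usual reason for smoothing the indicator is to obtain a limit law that gives confidence intervals. For weak effects, the density $\hat p$ gives them directly. For a fixed $a\ne0$, take the interval between the $\pi_1$ and $\pi_2$ quantiles of $a\T\gamma$ under $\hat p$. Under the conditions of Theorem \ref{t2}(i), it covers $a\T\gamma_0$ with probability tending to $\pi_2-\pi_1$. No density estimate or resampling is needed. For parametric discontinuous models, this property of posterior quantiles was shown by Chernozhukov and Hong (2004).

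\section{Asymptotic Properties}

The dimensions $p$ and $d$ are fixed. Other quantities may depend on $n$ unless we say otherwise. Positive constants $c,C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order.

\subsection{Subgroup Identification Theory}

Put $\phi(G,N)=G(G+N)^{-1}G$, $G_b=D_bD_b\T$, $g_b=\tr G_b$, $\Omega=\Omega(\gamma_0)$ and $\Sigma=\Pi\Phi\Pi\T$. The usable part of the effect is measured by
\[
Q=\sum_b\phi(G_b,z_b\Omega^{-1}),\qquad \I=\sum_b\frac{g_b^2}{g_b+z_b}.
\]

\begin{assumption}\label{a1}
\begin{enumerate}
\item The covariates $T_i=(X_i,Z_i)$ are i.i.d.\ and independent of the i.i.d.\ centred errors. Also $\|X\|\le C$ and $EZ_2Z_2\T\preceq C\Id$. Given the other covariates, $Z_1$ has a density $f\le C$.
\item For $\gamma,\gamma'\in\Upsilon$, we have $\Gamma(\gamma):=EW_\gamma W_\gamma\T\succeq c\Id$. The residual of $\tX I(\gamma')$ after linear regression on $W_\gamma$ has second moment matrix at least $c\|\gamma-\gamma'\|\Id$.
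\end{enumerate}
\end{assumption}

Part (ii) is a quantitative identification condition. It holds if $E(XX\T\mid Z)\succeq c\Id$, $E|Z_2\T u|\ge c\|u\|$, and the density of $Z_1$ given $Z_2$ is bounded below on compact sets. In that case the two events $I(\gamma)=I(\gamma')=0$ and $I(\gamma)=I(\gamma')=1$ have probability at least $c$, which pins down the regression coefficients, and the labels differ with probability at least $c\|\gamma-\gamma'\|$.

\begin{assumption}\label{a2}
The matrix $\Pi$ is nonrandom, $\|\Sigma\|\le C$, $\|D\|\le C$, and the diagonal blocks of $\Sigma$ satisfy $\tr\Sigma_{bb}\le Ck_b$. One of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $q$ is bounded, in which case we put $v=h^{-2q}$;
\item the errors are sub-Gaussian, meaning $Ee^{a\T\varepsilon}\le e^{Ca\T\Phi a}$ for all $a$, in which case we put $v=q\log(1/h)$.
\end{enumerate}
Finally, $h\to0$ and $Lv/(n\I)=o(h^4)$.
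\end{assumption}

The last condition holds for a slowly decreasing $h$ whenever $Lq/(n\I)\to0$. The weighted estimator is handled by conditioning on $\mathsf S_0$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, $\|\hat\gamma-\gamma_0\|=O_p\{q/(n\I)\}$.
\end{theorem}

For the limit laws we need one more condition.

\begin{assumption}\label{a3}
The dimension $q$ and the law of $T$ are fixed, $\gamma_0\to\gamma_*$, and $f$ is almost surely continuous at $-Z_2\T\gamma_*$.
\end{assumption}

Let $f_*$ and $\tX_*$ be $f$ and $\tX$ evaluated at $Z_1=-Z_2\T\gamma_*$. Define the finite measure $P_*(\cdot)=E[f_*I\{(\tX_*,Z_2)\in\cdot\}]$. For a nonzero $G\succeq0$, put
\[
\kappa_G(u)=\int x\T Gx\,|z\T u|\,P_*(dx,dz).
\]
Let $\LL_G$ be the continuous Gaussian field on $\mathbb R^q$ with $\LL_G(0)=0$, mean $-\kappa_G(u)/2$, and $\operatorname{var}\{\LL_G(u)-\LL_G(u')\}=\kappa_G(u-u')$. Write
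\[
\bar u(\LL)=\frac{\int ue^{\LL(u)}du}{\int e^{\LL(u)}du},\qquad \R(G)=E\|\bar u(\LL_G)\|^2.
\]
For $q=1$, $\R(G)=16\zeta(3)/\kappa_G(1)^2$ (Rubin and Song, 1995).

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item Suppose that $\I\to0$, $Q/\I\to Q_\infty$, $\|\Sigma-\Id\|\to0$, each $k_b$ is the length of its block, and $E(a\T\varepsilon)^4\le C(a\T\Phi a)^2$ for all $a$. Then $n\I(\hat\gamma-\gamma_0)\to\bar u(\LL_{Q_\infty})$ in distribution, and the intervals of Section 3 have asymptotically exact coverage.
\item For the unweighted estimator, suppose that $DD\T\to G\neq0$ and $D\Pi\varepsilon\to\xi$ in distribution. Then $n(\hat\gamma-\gamma_0)\to\bar u(\LL^\circ)$ in distribution, where
\[
\LL^\circ(u)=\sum_j\big[\{I(y_j>0)-\tfrac12\}x_j\T Gx_j+x_j\T\xi_j\big]\{I(y_j+z_j\T u>0)-I(y_j>0)\}.
\]
Here $(y_j,x_j,z_j)$ is a Poisson process of intensity $dy\,P_*(dx,dz)$, and the $\xi_j$ are independent copies of $\xi$.
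\end{enumerate}
\end{theorem}

Next we compare $\hat\theta$ with the oracle estimator $\hat\Theta(\gamma_0)w(s)$, which is centred at $\theta_\lambda(s)=\sum_lw_l(s)\theta(s_l)$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $r=1/(n\I)$.
\begin{enumerate}
\item For any seminorms $\|\cdot\|_*$ on $\mathbb R^M$, extended to matrices by summing over rows,
\[
\|\hat\Theta(\hat\gamma)-\hat\Theta(\gamma_0)\|_*=O_p(r\|\bD\|_*+rE\|\varepsilon\|_*).
\]
\item Let $\varsigma^2=w(s)\T\Phi w(s)>0$. If $n^{1/2}r\|\bD w(s)\|=o(\varsigma)$ and $\{w(s)\T\varepsilon/\varsigma\}^2$ is uniformly integrable, then
\[
n^{1/2}\{\hat\theta(s)-\theta_\lambda(s)\}/\varsigma\to\mathcal N(0,\Gamma(\gamma_*)^{-1})
\]
in distribution, independently of the limits in Theorem \ref{t2}.
\end{enumerate}
\end{theorem}

\begin{remark}
Guan et al.\ (2025a) take a fixed $\delta\ne0$, a continuous covariance for $\nu$, measurement errors of bounded variance, and a grid drawn from a positive density $\varpi$ with $M\to\infty$. Under Assumptions \ref{a1} and \ref{a3}, Theorem \ref{t2}(ii) then applies with $h=1/\log n$, $G=\int\delta\delta\T\varpi$ and $\xi=\int\delta\nu\varpi$. The rate becomes $n^{-1}$, although the limit is no longer normal. A ridge fit to $y\in\mathbb R^M$ has squared RKHS norm at most $\|y\|^2/(M\lambda)$. Hence, for a bounded kernel, $\hat\theta$ is uniformly within $O_p(n^{-1}\lambda^{-1/2})$ of the oracle. It inherits any root-$n$ functional limit of the oracle when $n\lambda\to\infty$.
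\end{remark}

\subsection{Minimax Theory}

Now let $\|g\|_K^2=\int_0^1\{g^2+(g^{(\alpha)})^2\}$, with a fixed integer $\alpha\ge1$. Fix $R>0$ and consider the class
\[
\mathcal D=\Big\{\delta\in\mathcal H^d:\ \sum_j\|\delta_j\|_K^2\le R^2,\ \ \tr(\bD\Phi^{-1}\bD\T)\ge\Delta^2\Big\},
\]
assumed nonempty. Put $\bar\Delta=\min(\Delta,1)$. With $\varpi$ and $\sigma$ as in Assumption \ref{a4}, define
\[
m=\frac1\pi\Big(\frac{MR^2}{\bar\Delta^2}\Big)^{1/(2\alpha)}\int_0^1\Big(\frac{\varpi}{\sigma^2}\Big)^{1/(2\alpha)},\qquad
r_n=\frac q{n\bar\Delta^2}+\frac{qm}{(n\bar\Delta^2)^2}.
\]

\begin{assumption}\label{a4}
\begin{enumerate}
\item $\Phi=\Lambda+\mathcal E$, where $0\preceq\Lambda\preceq C\bK$ and $\mathcal E=\operatorname{diag}\{\sigma^2(s_l)\}$ for a fixed continuous $\sigma>0$.
\item The grid points are distinct and $M\to\infty$. There are a fixed continuous density $\varpi>0$ and a number $w_n=o(1/m)$ such that, uniformly, each interval $J\subset[0,1]$ of length at least $w_n$ contains $\{1+o(1)\}M\int_J\varpi$ grid points.
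\item $m=o(n)$.
\end{enumerate}
\end{assumption}

The bound on $\Lambda$ holds if $E\|\nu\|_K^2\le C$. Part (ii) implies $m=o(M)$. It holds for an equispaced grid if $m=o(M)$, and with probability tending to one for a random grid if $m\log M=o(M)$.

Call the tuning of the weighted estimator \emph{admissible} if
\[
h\to0,\qquad m=o(k_0),\qquad k_0=o(nh),\qquad Lr_n=O(h^5),
\]
and if, for each fixed $x$, the blocks meeting $[1,xm]$ have maximal length $o(m)$. Admissible tuning exists whenever $r_n\to0$. Take $h=\max(r_n,m/n)^{1/7}$, $k_0=\lceil m/h\rceil$, blocks of length $\lceil hm\rceil$ up to index $m/h$, and one final block. Alternatively, take $h=1/\log\log n$, $k_0=\lceil nh^2\rceil$ and block endpoints $\lfloor(1+h)^j\rfloor$. This second choice uses no knowledge of $\Delta$, $R$ or $\Phi$. It is admissible when $m\le n/\log n$ and $r_n\le(\log n)^{-2}$.

\begin{theorem}\label{t4}
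Let Assumptions \ref{a1} and \ref{a4} hold, and let the parameters range over $\|\gamma_0\|\le C_0$, $\beta\in\mathcal H^p$ and $\delta\in\mathcal D$.
\begin{enumerate}
\item If $r_n\to0$ and the errors are sub-Gaussian, the weighted estimator with admissible tuning satisfies $\|\hat\gamma-\gamma_0\|=O_p(r_n)$ uniformly.
\item If the errors are Gaussian, then even with $\Phi$ known,
\[
\liminf_n\,\inf_{\check\gamma}\,\sup P\{\|\check\gamma-\gamma_0\|\ge c\min(r_n,1)\}\ge1/5.
\]
\end{enumerate}
\end{theorem}

Thus uniformly consistent estimation is possible exactly when $n\bar\Delta^2\gg q+(qm)^{1/2}$. The second term of $r_n$ is the cost of not knowing $\delta$. It dominates when $\bar\Delta M^{-1/2}\ll(nM)^{-\alpha/(2\alpha+1)}$, the usual nonparametric rate. For example, if $\alpha=2$, $M=n$ and $\Delta^2=n^{-2/3}$, then $r_n\asymp qn^{-1/4}$, while the first term is only $qn^{-1/3}$.

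For the exact constant, let $\mathcal F_\alpha$ be the set of positive semidefinite $d\times d$ matrix functions $F$ on $(0,\infty)$ with $\int\tr F=1$ and $\int x^{2\alpha}\tr F\le1$. With $\Omega_*=\Omega(\gamma_*)$ and $\tau=n\Delta^2/m$, define
\[
Q_\tau(F)=\int_0^\infty\phi\{F(x),(\tau\Omega_*)^{-1}\}\,dx,\qquad
\varrho_n^2=\frac1{(n\Delta^2)^2}\sup_{F\in\mathcal F_\alpha}\R\{Q_\tau(F)\}.
\]

\begin{theorem}\label{t5}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, with $\|\gamma_*\|<C_0$, $\Delta\to0$ and $r_n\to0$. Let the parameters range over $\|\gamma_0-\gamma_*\|\le a_n$, $\beta\in\mathcal H^p$ and $\delta\in\mathcal D$, where $r_n\ll a_n\to0$. Then $\varrho_n\asymp r_n$, and the following hold.
\begin{enumerate}
\item For sub-Gaussian errors, the weighted estimator with admissible tuning satisfies, for every $t>0$,
\[
\limsup_n\,\sup E\min(\|\hat\gamma-\gamma_0\|^2/\varrho_n^2,\ t)\le1.
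\]
\item For Gaussian errors and every $t_n\to\infty$, even with $\Phi$ known,
\[
\liminf_n\,\inf_{\check\gamma}\,\sup E\min(\|\check\gamma-\gamma_0\|^2/\varrho_n^2,\ t_n)\ge1.
\]
\item If $d=1$, then $\varrho_n=\R(1)^{1/2}/\{n\Delta^2e_\alpha(\tau\Omega_*)\}$. With $\psi_a(x)=\{1-a(1-x^{2\alpha})\}^{-1/2}-1$, $0<a<1$, and integrals over $[0,1]$, the function $e_\alpha$ is given by
\[
y=\frac{(\int\psi_a)^{1+1/(2\alpha)}}{(\int x^{2\alpha}\psi_a)^{1/(2\alpha)}},\qquad e_\alpha(y)=\frac{\int\psi_a^2/(1+\psi_a)}{\int\psi_a}.
\]
Moreover, $e_\alpha(y)\to1$ as $y\to\infty$, and $e_\alpha(y)/y\to2(2\alpha+1)(4\alpha+1)^{-1-1/(2\alpha)}$ as $y\to0$.
\end{enumerate}
\end{theorem}

The factor $e_\alpha$ is the fraction of the squared effect that can be used to locate the boundary. As $a$ goes from $0$ to $1$, the least favourable profile $\psi_a$ moves from the shape $1-x^{2\alpha}$ of Ermakov's (1990) detection problem to the shape $x^{-\alpha}-1$ of Pinsker's (1980) estimation problem.

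\section{Discussion}

Under Assumptions \ref{a1} and \ref{a4}, the rate for the grouping parameter is now settled for all effect sizes and all $q$. The constant is settled for weak effects and fixed $q$. We have not determined the constant for growing $q$ or for effects that do not shrink. The minimax results leave out sparse grids and the range $m\gtrsim n$, where an unknown covariance may carry a cost. The lower bounds use Gaussian errors, and a particular non-Gaussian law may allow a smaller risk. Finally, the search in Step 1 is exponential in $q$, and we have not studied finite-sample performance.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary Lemmas}

Write $\eta_i=\Pi\varepsilon_i$. Assumption \ref{a1} gives $c\Id\preceq\Omega(\gamma)\preceq C\Id$ and
\begin{equation}\label{wedge}
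E\{\tX\tX\T|I(\gamma)-I(\gamma')|\}\succeq c\|\gamma-\gamma'\|\Id,\qquad P\{I(\gamma)\ne I(\gamma')\}\le C\|\gamma-\gamma'\|.
\end{equation}
We use four published facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $N$ i.i.d.\ observations and a VC-subgraph class of bounded index with envelope $\bar g$, $E\sup_g|\sum_i(g_i-Eg)|^2\le CNE\bar g^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
\item If $Ee^{a\T U}\le e^{Ca\T Sa}$ for all $a$, then $(E\|U\|^t)^{1/t}\le C(\tr S+t\|S\|)^{1/2}$ for $t\ge2$ (Hsu, Kakade and Zhang, 2012).
\item Take $N$ i.i.d.\ vectors in dimension $o(N)$, whose linear forms have sub-Gaussian norm at most $C$ times their $L_2$ norm. With probability tending to one, the sample second moment matrix lies between $1-o(1)$ and $1+o(1)$ times its expectation (Vershynin, 2012, Theorem 5.39).
\item For continuous $\omega>0$, the $j$th eigenvalue of the form $\int g^2\omega$ relative to the Sobolev form $\|g\|_K^2$ is asymptotic to $(\pi j)^{-2\alpha}(\int\omega^{1/(2\alpha)})^{2\alpha}$ (Birman and Solomjak, 1980).
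\end{enumerate}

\begin{lemma}\label{l1}
Let $G,G'\succeq0$, $N\succ0$ and $H(G)=G(G+N)^{-1}$.
\begin{enumerate}
\item $\phi$ is convex in $G$, and $\phi(aG,aN)=a\phi(G,N)$. The matrix $\phi(aG,N)$ lies between $a\phi(G,N)$ and $a^2\phi(G,N)$. Changing $N$ by a factor $1+o(1)$ in the order $\preceq$ changes $\phi$ by such a factor.
\item Let $cz\Id\preceq N\preceq Cz\Id$. Then $\tr\phi(G,N)\asymp(\tr G)^2/(\tr G+z)$. If $\tr G\le Cg$ and $\|G'-G\|\le e$, then
\[
\|H(G')\|\le\frac{C(g+e)}{g+e+z},\qquad\|\phi(G',N)-\phi(G,N)\|\le\frac{Ce(g+e)}{g+e+z}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity follows from $x\T\phi x=\sup_y\{2x\T Gy-y\T(G+N)y\}$. The rest of (i) and the trace bound hold because inversion reverses $\preceq$. Next, $\|H(G')\|\le C\|G'\|/z$, and $H(G')=\Id-N(G'+N)^{-1}$ is bounded. Together these give the bound on $H$. Finally, integrate $d\phi=dG\,H\T+H\,dG-H\,dG\,H\T$ along the segment from $G$ to $G'$.
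\end{proof}

In particular $\tr Q\asymp\I$. The next lemma is a variant of a result of Cremers and Kadelka (1986).

\begin{lemma}\label{l2}
Let $\LL_n$ be measurable processes on $\mathbb R^q$ or on a fixed ball, with values in $[-\infty,\infty)$. Suppose that $\sup_u\{\LL_n(u)+c\|u\|\}$ is bounded above in probability, and that the finite-dimensional laws converge to those of a real measurable process $\LL$. Then the integrals $\int ge^{\LL_n}$ converge jointly in distribution to $\int ge^{\LL}$, for any finitely many polynomially bounded $g$.
\end{lemma}
\begin{proof}
Replace $e^{\LL_n(u)}$ by $\min(e^{\LL_n(u)},te^{-c\|u\|})$. The integrals are then bounded, and their mixed moments converge by Fubini's theorem and dominated convergence. This holds jointly over several levels $t$. For large $t$, the truncation changes nothing with probability at least $1-\epsilon$. The portmanteau theorem, applied to the difference between levels $t$ and $t'$, with $t'\to\infty$, shows the same for $\LL$ at almost every $u$. Let $\epsilon\to0$.
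\end{proof}

\begin{lemma}\label{l3}
Let $p_G\propto e^{\LL_G}$. Then $\R(G)=E\int\|u-\bar u(\LL_G)\|^2p_G(u)du$, and $\int_{a\T u\le0}p_G$ is uniform on $(0,1)$. On nonzero $G\succeq0$, the function $\R$ is positive, finite, continuous and decreasing, and $\R(tG)=t^{-2}\R(G)$.
\end{lemma}
\begin{proof}
Scaling is immediate, so let $\tr G=1$. By \eqref{wedge}, $\kappa_G(u)\asymp\|u\|$. By Dudley's bound, $S_1=\sup_{\|u\|\le1}|\LL_G(u)|$ has moments of all orders, uniformly in $G$. The supremum of the centred field over $\|u\|\le2^j$ scales as $2^{j/2}$. Summing over dyadic shells therefore gives the same moment bounds for $S_2=\sup_u\{\LL_G(u)+c\|u\|\}$ with $c$ small. Since $p_G(u)\le Ce^{S_1+S_2-c\|u\|}$, we get $\|\bar u\|\le C(1+S_1+S_2)$. With Lemma \ref{l2}, this proves finiteness and continuity.

By the Cameron--Martin formula, under the measure $e^{\LL_G(u)}dP$ the field $\LL^u=\LL_G(u+\cdot)-\LL_G(u)$ has the law of $\LL_G$. Also, $p_G(u)$ equals $e^{\LL_G(u)}$ times the density built from $\LL^u$, evaluated at $-u$. So for any functional $\Xi\ge0$ we have $E\{\Xi(\LL^u)p_G(u)\}=E\{\Xi(\LL_G)p_G(-u)\}$. Integrating gives
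\[
E\,\Xi(\LL_G)=E\int\Xi(\LL^u)p_G(u)\,du.
\]
The choices $\Xi=\|\bar u\|^2$ and $\Xi=I(\int_{a\T u\le0}p\le\pi_1)$ give the first two claims and positivity. The identity also holds for a pair of independent fields $\LL_G,\LL_{G'}$, with $p$ built from their sum. Thus $\R(G)=E\int\|\bar u(\LL_G)-u\|^2p_{G+G'}(u)du\ge\R(G+G')$.
\end{proof}

\section{The Pilot Estimator and the Direction}

\begin{lemma}\label{l4}
Under Assumptions \ref{a1} and \ref{a2}, $\|\tilde\gamma-\gamma_0\|=o_p(h)$ and $\|A\|^2=O_p(\I)$. The matrices $\hat Q-Q$, $AD\T-Q$ and $A(\hat B^{(3)}-B)\T$ are $o_p(\I)$. Under the conditions of Theorem \ref{t2}(i), so is $A\Sigma A\T-Q$. Under those of Theorem \ref{t2}(ii), $\|A-D\|=o_p(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: errors over the net.} Let $J(\gamma)\T$ be the coefficient of $\tX I(\gamma)$ in the population regression of $\tX I(\gamma_0)$ on $W_\gamma$. By \eqref{wedge}, $\|J(\gamma)-\Id\|\le C\|\gamma-\gamma_0\|$. Put $G_b(\gamma)=J(\gamma)G_bJ(\gamma)\T$ and $g_b(\gamma)=\tr\{\Omega(\gamma)G_b(\gamma)\}$.

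By Hoeffding's inequality, the sample second moments of $(W_\gamma,W_{\gamma_0})$ in $\mathsf S_1$ and $\mathsf S_2$ have error $O_p\{(v/n_0)^{1/2}\}=o_p(1)$, uniformly over $\Upsilon_h$. Hence $\hat D_b^{(j)}=\hat J^{(j)}D_b+C^{(j)}U_{jb}$. Here $\hat J^{(j)}-J$ has that same order, $C^{(j)}$ is bounded with probability tending to one, and
\[
U_{jb}=n_0^{-1}\sum_{i\in\mathsf S_j}W_{i\gamma}\eta_{ib}\T.
\]
For each $\gamma$, we have $E\|U_{jb}D_b\T\|^2\le Cg_b/n_0$ and $E\|U_{1b}U_{2b}\T\|^2\le C\tr(\Sigma_{bb}^2)/n_0^2\le Ck_b/n_0^2$. In case (a), sum these bounds over the net. In case (b), the $L_t$ norms of the two quantities are at most $C(tg_b/n_0)^{1/2}$ and $C\{t(k_b+t)\}^{1/2}/n_0$. For the second, condition on $\mathsf S_1$ and use (F2). Taking $t\asymp v$ bounds the maximum over the net.

Taking the positive semidefinite part is a contraction in Frobenius norm, and $g_b\le C$. So in both cases
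\[
e_b:=\max_{\Upsilon_h}\big\{\|\hat G_b(\gamma)-G_b(\gamma)\|+|\hat g_b(\gamma)-g_b(\gamma)|\big\}\le O_p(1)\,\chi_b\Big[\Big\{\frac{v(g_b+z_b)}{nh^2}\Big\}^{1/2}+\frac v{nh}\Big],
\]
where $E\chi_b^2\le C$ and the factor $O_p(1)$ is common to all blocks. It follows that
\begin{equation}\label{err}
\sum_b\frac{e_b^2}{g_b+e_b+z_b}=O_p\Big(\frac{Lv}{nh^2}\Big)=o_p(h^2\I),\qquad\sum_b\frac{e_b(g_b+e_b)}{g_b+e_b+z_b}=o_p(h\I),
\end{equation}
the second bound by the Cauchy--Schwarz inequality.

\emph{Step 2: the pilot.} The matrix $\Omega-J(\gamma)\T\Omega(\gamma)J(\gamma)$ is the residual matrix in Assumption \ref{a1}(ii) with $\gamma'=\gamma_0$. Therefore
\[
(1-C\|\gamma-\gamma_0\|)g_b(\gamma_0)\le g_b(\gamma)\le(1-c\|\gamma-\gamma_0\|)g_b(\gamma_0),\qquad g_b(\gamma_0)\asymp g_b.
\]
By Lemma \ref{l1}(i), the criterion $\sum_bg_b(\gamma)^2/\{g_b(\gamma)+z_b\}$ lies below its value at $\gamma_0$ by at least $c\|\gamma-\gamma_0\|\I$. At the net point nearest $\gamma_0$, the gap is at most $Ch^2\I$. By Lemma \ref{l1}(ii) and \eqref{err}, the sample criterion has uniform error $o_p(h\I)$. Hence $\|\tilde\gamma-\gamma_0\|=o_p(h)$ and $\hat\Omega=\Omega+o_p(1)$.

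Now $\|\hat G_b-G_b\|\le e_b+C\|\tilde\gamma-\gamma_0\|g_b$. With this larger value in place of $e_b$, both sums in \eqref{err} are $o_p(\I)$. Lemma \ref{l1} gives $\max_b\|\hat H_b\|=O_p(1)$ and
\begin{equation}\label{Hb}
\sum_b\{\|\hat H_b\|g_b+\|\hat H_b\|^2(g_b+z_b)\}=O_p(\I).
\end{equation}
Since $\hat Q=\sum_b\hat H_b(\hat G_b+z_b\hat\Omega^{-1})\hat H_b\T$, it also shows that each of
\begin{equation}\label{three}
\hat Q,\qquad\sum_b\hat H_bG_b,\qquad\sum_b\hat H_b(G_b+z_b\Omega^{-1})\hat H_b\T
\end{equation}
equals $Q+o_p(\I)$.

\emph{Step 3: the direction.} The pilot is independent of $\mathsf S_4$. So $\Sout$ omits $o_p(n)$ subjects, and $\tilde\gamma$ mislabels $o_p(n)$ of its members. Thus $\hat D^{\rm out}=\check JD+\sum_{i\in\Sout}c_i\eta_i\T$, where
\[
\check J=\Id+o_p(1),\qquad\max_i\|c_i\|=O_p(1/n),\qquad n\sum_ic_ic_i\T=\Omega^{-1}+o_p(1).
\]
Write $A=A_0+A_1$ for the corresponding signal and noise parts. By \eqref{Hb}, up to $o_p(\I)$ we have $A_0D\T=\sum_b\hat H_bG_b$ and $A_0A_0\T=\sum_b\hat H_bG_b\hat H_b\T$.

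Condition on $\mathsf S_1$, $\mathsf S_2$ and all covariates. The entries of $A_1D\T$ and $A_1A_0\T$ are centred, with variance $O_p(n^{-1}\sum_b\|\hat H_b\|^2g_b)=O_p(\I/n)=o_p(\I^2)$. The mean of $\|A_1\|^2$ is $O_p(\sum_b\|\hat H_b\|^2z_b)=O_p(\I)$. This proves the claims on $\|A\|$ and $AD\T$.

Similarly, $\hat B^{(3)}-B$ is an $o_p(1)$ matrix times $D$, plus a linear form in the errors of $\mathsf S_3$. Those errors are independent of $A$. Hence $A(\hat B^{(3)}-B)\T=o_p(\I)+O_p\{(\I/n_0)^{1/2}\}=o_p(\I)$.

\emph{Step 4: the two special cases.} Under the conditions of Theorem \ref{t2}(i), consider
\[
A_1A_1\T=\sum_{i,i'}\sum_b\hat H_bc_ic_{i'}\T\hat H_b\T\,\eta_{ib}\T\eta_{i'b}.
\]
Its conditional mean is $\sum_bz_b\hat H_b\Omega^{-1}\hat H_b\T+o_p(\I)$. In each entry, the terms with $i\ne i'$ have total variance $O_p(n^{-2}\sum_bk_b\|\hat H_b\|^4)=O_p(\I/n)$. The terms with $i=i'$ are independent, and each has $L_2$ norm $O_p(\I/n)$ by the fourth moment condition. By \eqref{three}, $AA\T=Q+o_p(\I)$. The same holds for $A\Sigma A\T$, because $\|\Sigma-\Id\|\to0$.

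Under the conditions of Theorem \ref{t2}(ii), $z_1=1/n$, so $\|A_1\|=o_p(1)$. Also $(\Id-\hat H_1)\hat G_1(\Id-\hat H_1)\T\preceq z_1\hat\Omega^{-1}$ and $\hat G_1=DD\T+o_p(1)$. Hence $\|(\Id-\hat H_1)D\|=o_p(1)$.
\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

Let $\mathcal G$ be generated by the set $\Sin$ and the data of all other subjects. Let $\mathcal B$ be the slab that defines $\Sin$. Given $\mathcal G$, the subjects in $\Sin$ are i.i.d.\ from the model conditioned on $T\in\mathcal B$.

Take $\gamma,\gamma'$ within $h$ of $\tilde\gamma$. If their labels differ at some $T\notin\mathcal B$, then $|Z_2\T(\gamma-\tilde\gamma)|$ or $|Z_2\T(\gamma'-\tilde\gamma)|$ exceeds $h^{1/2}$. That event has probability at most $Ch$. Integrating over $Z_1$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{slab}
P\{I(\gamma)\ne I(\gamma'),\ T\notin\mathcal B\}\le o(1)\|\gamma-\gamma'\|.
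\end{equation}
With \eqref{wedge}, this yields $P(\mathcal B)\ge ch$. Hence $|\Sin|\to\infty$ and $|\Sin|/\{nP(\mathcal B)\}\to1$ in probability. By Lemma \ref{l4},
\begin{equation}\label{score}
\ell_i=\{I_i(\gamma_0)-\tfrac12\}\tX_i\T Q\tX_i+\tX_i\T A\eta_i+\rho(T_i),\qquad\sup|\rho|=o_p(\I).
\end{equation}

We now argue conditionally on $\mathcal G$. It suffices to consider sequences of conditioning values along which the above $o_p$ and $O_p$ bounds hold as $o$ and $O$. Put $r=1/(n\I)$ and
\[
\LL_n(u)=\sum_{i\in\Sin}\ell_i\{I_i(\gamma_0+ru)-I_i(\gamma_0)\}
\]
on $\mathcal U=\{u:\|\gamma_0+ru-\tilde\gamma\|\le h\}$, with $\LL_n=-\infty$ elsewhere. Then $(\hat\gamma-\gamma_0)/r=\bar u(\LL_n)$. The set $\mathcal U$ contains the centred ball of radius $h/(2r)\gg q$. By \eqref{wedge}, \eqref{slab}, \eqref{score} and $\I\le C$,
\begin{equation}\label{drift}
-C\|u\|\le E\LL_n(u)\le-c\|u\|\quad(u\in\mathcal U),\qquad E(\ell^2\mid T)\le C\I.
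\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Case (a).} For $\|u\|\le t$, the summands have envelope $|\ell|\,I(|Z_1+Z_2\T\gamma_0|\le rt\|Z_2\|)$. By (F1), $E\sup|\LL_n-E\LL_n|^2\le Ct$ on this part of $\mathcal U$. Apply Chebyshev's inequality on dyadic shells and use \eqref{drift}. With probability at least $1-C/t$, we have $\LL_n(u)\le-c\|u\|/2$ for all $\|u\|\ge t$. Hence
\begin{equation}\label{tail}
\sup_u\{\LL_n(u)+c\|u\|/2\}=O_p(1),\qquad\sup_{\|u\|\le1}|\LL_n(u)|=O_p(1),
\end{equation}
and so $\bar u(\LL_n)=O_p(1)$.

\emph{Case (b).} We use local coverings, as in Ghosal, Ghosh and van der Vaart (2000). For $|a|\le1$, sub-Gaussianity gives $E(e^{a\ell}\mid T)\le1+aE(\ell\mid T)+Ca^2\I$. Hence there are constants $a,c_1,C_1>0$ such that, on $\mathcal U$,
\[
Ee^{a\LL_n(u)}\le e^{-2ac_1\|u\|},\qquad Ee^{\LL_n(u)-\LL_n(u')}\le e^{C_1\|u-u'\|}.
\]
Partition the shell $\{u\in\mathcal U:t\le\|u\|\le2t\}$ into at most $C^q$ cells, each within distance $c_1t/(4C_1)$ of a point $u'$ of the shell. By Markov's inequality, outside an event of probability $C^qe^{-ct}$, every cell has two properties: $\LL_n(u')\le-c_1t$, and the average of $e^{\LL_n(u)-\LL_n(u')}$ over the cell is at most $e^{c_1t/2}$. The integral of $e^{\LL_n}$ over the shell is then at most $v_q(2t)^qe^{-c_1t/2}$, where $v_q$ is the volume of the unit ball.

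The average of $e^{-\LL_n}$ over $\|u\|\le q$ is $O_p(e^{C_1q})$. By Jensen's inequality, $\int e^{\LL_n}\ge v_qq^qe^{-C_1q}/O_p(1)$. Now take $t=2^jt_0q$ for $j\ge0$, with $t_0$ large. The exceptional probabilities have a small sum, uniformly in $q$. Each shell has posterior mass at most
\[
O_p(1)(2t/q)^qe^{C_1q-c_1t/2}\le O_p(1)e^{-c_1t/4},
\]
with a common factor $O_p(1)$. Hence $\|\bar u(\LL_n)\|=O_p(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $q$ is fixed, \eqref{tail} holds. Substitute $Z_1=-Z_2\T\gamma_0+ry$. Dominated convergence gives, for every $G\succeq0$,
\[
r^{-1}E\{\tX\T G\tX\,|I(\gamma_0+ru)-I(\gamma_0+ru')|\}\to\kappa_G(u-u').
\]
By \eqref{slab}, restricting to $\mathcal B$ does not change this limit.

In case (i), $E(\ell^2\mid T)=\tX\T Q\tX+o(\I)$ and $E(\ell^4\mid T)\le C\I^2$. So the means of $\LL_n$ and the variances of its increments converge to those of $\LL_{Q_\infty}$. The fourth moments of the summands add up to $O(nr\I^2)=O(\I)\to0$. Lyapunov's theorem gives finite-dimensional convergence. Lemmas \ref{l2} and \ref{l3} then give the limit law and the coverage.

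In case (ii), we may take $r=1/n$. By Lemma \ref{l4}, $\ell=\{I(\gamma_0)-\frac12\}\tX\T G\tX+\tX\T D\eta+o(1)$ in $L_2$, uniformly in $T$. Let $S$ be the summand of a linear combination of values of $\LL_n$. The characteristic function of that combination is $\exp\{nE(e^{\mathrm iS}-1)+o(1)\}$. By the same substitution, the exponent converges to the Poisson exponent of $\LL^\circ$. Apply Lemma \ref{l2}.

In both cases, the convergence holds conditionally on $\mathcal G$, in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\Theta$ stack $\mathbf B$ and $\bD$, and let $\hat\Gamma$ be the sample version of $\Gamma$. Then
\[
\hat\Theta(\gamma)-\Theta=\hat\Gamma(\gamma)^{-1}\frac1n\sum_iW_{i\gamma}\big[\varepsilon_i\T+\{I_i(\gamma_0)-I_i(\gamma)\}\tX_i\T\bD\big].
\]
By Theorem \ref{t1}, it suffices to take the supremum over $\|\gamma-\gamma_0\|\le tr$ for fixed $t$. Labels then change only when $|Z_{1i}+Z_{2i}\T\gamma_0|\le tr\|Z_{2i}\|$. This set of subjects has expected size $O(nr)$ and is independent of the errors. So $\hat\Gamma$ changes by $O_p(r)$, and the triangle inequality gives (i).

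For (ii), multiply by $w(s)$. By (F1), the error term changes by $O_p\{\varsigma(r/n)^{1/2}\}$. The statistic therefore equals
\[
\Gamma(\gamma_*)^{-1}n^{-1/2}\sum_iW_{i\gamma_0}\varepsilon_i\T w(s)/\varsigma+o_p(1),
\]
and Lindeberg's theorem applies. Dropping the $o_p(n)$ terms in $\Sin$ changes this by $o_p(1)$ and leaves a $\mathcal G$-measurable variable. The conditional convergence in Theorem \ref{t2} gives independence.
\end{proof}

\section{The Spectrum and the Weighted Features}

Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $\Phi^{-1/2}\bK\Phi^{-1/2}$, and put $b_j=\bar\Delta^2/(R^2\mu_j)$. Write $D_{\cdot j}$ for the $j$th column of $D$.

\begin{lemma}\label{l5}
Under Assumption \ref{a4}, $\liminf b_{\lceil xm\rceil}\ge x^{2\alpha}$ for each $x>0$. If $\Delta\to0$, then $b_{\lceil xm\rceil}\to x^{2\alpha}$ uniformly on bounded sets.
\end{lemma}
\begin{proof}
Let $\mathfrak q_M(g)=M^{-1}\sum_lg^2(s_l)/\sigma^2(s_l)$ and $\mathfrak q(g)=\int g^2\varpi/\sigma^2$. Split $[0,1]$ into cells of length between $w_n$ and $2w_n$. On each cell, the oscillation of $g^2$ is at most $2\int|gg'|$. The interpolation inequality $\|g'\|_2\le C(m\|g\|_2+m^{1-\alpha}\|g\|_K)$ then gives
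\[
|\mathfrak q_M(g)-\mathfrak q(g)|\le o(1)\|g\|_2^2+Cw_n\|g\|_2\|g'\|_2\le o(1)\{\mathfrak q(g)+m^{-2\alpha}\|g\|_K^2\}.
\]
The nonzero eigenvalues $\mu_j'$ of $M\mathfrak q_M$ on $\mathcal H$ are those of $\mathcal E^{-1/2}\bK\mathcal E^{-1/2}$. By the min--max principle and (F4), $\mu'_{\lceil xm\rceil}\sim\bar\Delta^2R^{-2}x^{-2\alpha}$. Since $\mathcal E\preceq\Phi\preceq\mathcal E+C\bK$, we have $\mu_j'/(1+C\mu_j')\le\mu_j\le\mu_j'$. Both claims follow, and monotonicity in $j$ gives the uniformity.
\end{proof}

\begin{lemma}\label{l6}
Assume the conditions of Theorem \ref{t4}(i). There is an event determined by $\mathsf S_0$, with probability tending to one uniformly, on which the weighted features satisfy, uniformly,
\[
\|\Sigma+D\T\Omega D-\Id\|=o(1),\quad \bar g:=\tr DD\T\ge\frac{\{1-o(1)\}\bar\Delta^2}{1+C\bar\Delta^2},\quad\sum_jb_j\|D_{\cdot j}\|^2\le\{1+o(1)\}\bar\Delta^2.
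\]
\end{lemma}
\begin{proof}
Apply (F3) to $(W_{\gamma_0},O\T\varepsilon)$. Linear maps and Schur complements preserve $\preceq$. So, on an event of the stated kind, $\hat\Psi$ is within a factor $1+o(1)$ of $\Psi=O\T(\Phi+\bD\T\Omega\bD)O$. This is the first claim.

The functions $\sum_l\Pi_{jl}K(s_l,\cdot)$ are orthogonal in $\mathcal H$. By the min--max principle, their squared norms are at most $\{1+o(1)\}\mu_j$. Bessel's inequality gives the third claim.

For the second, let $\mathbf g$ be the vector of grid values of $g\in\mathcal H$. Each bin has at most $CM(k_0^{-1}+w_n)=o(M/m)$ grid points. Taylor's formula on each bin gives
\[
\|(\Id-OO\T)\mathbf g\|\le\varkappa\|g\|_K,\qquad\varkappa^2=o(M/m)k_0^{1-2\alpha}=o(\bar\Delta^2).
\]
Take $a$ with $a\T\Phi a=1$, so that $\|a\|\le C$. Write $a=a_1+a_2$ with $a_1=OO\T a$. Then $|a_2\T\mathbf g|\le C\varkappa\|g\|_K$ for all $g$. Hence $a_2\T\Lambda a_2\le Ca_2\T\bK a_2\le C\varkappa^2$, and $a_1\T\Lambda a_1\le a\T\Lambda a+o(1)$. The projection $OO\T$ acts within bins, on which $\sigma^2$ is constant up to a factor $1+o(1)$. So $a_1\T\mathcal Ea_1\le\{1+o(1)\}a\T\mathcal Ea$, and $a_1\T\Phi a_1\le1+o(1)$.

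Take the supremum of $a\T\mathbf g$ over $a$, for each component $g$ of $\delta$. This yields
\[
\Delta_O^2:=\tr\{\bD O(O\T\Phi O)^{-1}O\T\bD\T\}\ge\{1-o(1)\}\bar\Delta^2.
\]
Finally, $\Psi\preceq(1+C\Delta_O^2)O\T\Phi O$, so $\bar g\ge\{1-o(1)\}\Delta_O^2/(1+C\Delta_O^2)$.
\end{proof}

For the lower bounds we use an invertible $\Pi$ with $\Pi\Phi\Pi\T=\Id$ and $\Pi\bK\Pi\T=\operatorname{diag}(\mu_j)$. Given $D$, let $\delta$ be the interpolant of minimum norm. If $\Delta\le1$, then
\begin{equation}\label{class}
\delta\in\mathcal D\quad\Longleftrightarrow\quad\sum_jb_j\|D_{\cdot j}\|^2\le\Delta^2\le\sum_j\|D_{\cdot j}\|^2.
\end{equation}

\section{Proof of Theorem \ref{t4}}

(i) Condition on $\mathsf S_0$ in the event of Lemma \ref{l6}. Then $\|\Sigma\|\le C$, $\|D\|\le C$ and $\bar g\ge c\bar\Delta^2$. By Lemma \ref{l5}, for a large fixed $x$ the columns beyond $xm$ contribute at most $\bar g/2$ to $\bar g$. The blocks meeting $[1,xm]$ have total length at most $2xm$. By the Cauchy--Schwarz inequality,
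\[
\I\ge\frac{(\bar g/2)^2}{\bar g+2xm/n},\qquad\text{so}\qquad\frac q{n\I}\le Cr_n.
\]
Admissibility now gives Assumption \ref{a2}(b). Theorem \ref{t1} applies along every sequence of parameters and conditioning values, which proves uniformity.

(ii) Let $\gamma_0=r\omega/q^{1/2}$, with $\omega$ uniform on $\{\pm1\}^q$ and $r=c_2\min(r_n,1)$. We shall choose $(\beta,\delta)$ independently of $\omega$, with $P(\delta\in\mathcal D)\to1$, so that the mutual information between $\omega$ and the data is at most $Cqr/r_n$. For small $c_2$, this is at most $q/18$.

Let $\pi_j$ be the probability that the sign of $\check\gamma_j$ differs from $\omega_j$. Independence of the $\omega_j$ and Fano's inequality give $2\sum_j(\frac12-\pi_j)^2\le q/18$. So the average of the $\pi_j$ is at least $1/3$. With probability at least $1/5$, at least $q/6$ signs are then wrong, and $\|\check\gamma-\gamma_0\|\ge r/6^{1/2}$. By passing to subsequences, it suffices to construct $(\beta,\delta)$ in two cases.

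\emph{Case $\Delta\to0$.} Let the first $m'=\lfloor m/4\rfloor$ entries of the first row of $D$ be independent $\mathcal N(0,a)$, with $a=2\Delta^2/m'$. Let all other entries vanish. By Lemma \ref{l5} and \eqref{class}, $P(\delta\in\mathcal D)\to1$. Choose $\beta$ so that $X\T\beta=-\tX\T\delta/2$.

Given $\gamma_0$ and the covariates, the $m'$ active features are independent $\mathcal N(0,\Id_n+a\zeta\zeta\T)$ vectors, where $\zeta_i=\tX_{i1}\{I_i(\gamma_0)-\frac12\}$. The number $S=\|\zeta\|^2\le Cn$ does not depend on $\gamma_0$. For two values of $\gamma_0$, the Kullback--Leibler divergence per feature is
\[
\frac{a^2\{S^2-(\zeta\T\zeta')^2\}}{2(1+aS)}\le\frac{a^2S\|\zeta-\zeta'\|^2}{2(1+aS)}\le\frac{Ca^2\|\zeta-\zeta'\|^2}{a+1/n}.
\]
By \eqref{wedge}, $E\|\zeta-\zeta'\|^2\le Cnr$. So the information is at most $Cnrm'a^2/(a+1/n)\le Cqr/r_n$.

\emph{Case $\Delta\ge c$.} Here $r_n\asymp q/n$, the rate for noiseless half-spaces (compare Long, 1995). Fix $\beta$ and $\delta\in\mathcal D$. The information is at most the conditional entropy of the labels given the covariates. By Hoeffding's inequality, given $T$, a label differs from $I(Z_1>0)$ with probability at most $\exp\{-qZ_1^2/(2r^2\|Z_2\|^2)\}$. The binary entropy at $x$ is at most $2x^{1/2}$. Integrating over $Z_1$ bounds the information by $Cnr\,E\|Z_2\|/q^{1/2}\le Cnr$. \qed

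\section{Proof of Theorem \ref{t5}}

For $F\in\mathcal F_\alpha$, we have $\int_0^2\tr F\ge3/4$. Lemma \ref{l1} and the Cauchy--Schwarz inequality give $\tr Q_\tau(F)\ge c\tau/(1+\tau)$. The function $F=\Id/d$ on $(0,1]$ attains this order. Since $\R(G)\asymp(\tr G)^{-2}$, we get $\varrho_n\asymp r_n$.

We use twice the following consequence of Lemma \ref{l1}(i). If $a_1,a_2=1+O(\epsilon)$, the \emph{rescaling} $F\mapsto a_1F(a_2\,\cdot)$ changes $Q_\tau(F)$ by a factor $1+O(\epsilon)$, uniformly in $\tau$.

\medskip\noindent\emph{Proof of (i).} Work on the event of Lemma \ref{l6}, where now $\bar g\ge\{1-o(1)\}\Delta^2$. Put $F_0(x)=mG_b/(k_b\bar g)$ when $\lceil mx\rceil$ lies in block $b$, and $F_0(x)=0$ for $x>k/m$. Then $\int\tr F_0=1$, and Lemma \ref{l1}(i) gives
\[
Q=\Delta^2\int\phi\{(\bar g/\Delta^2)F_0,(\tau\Omega)^{-1}\}\,dx\succeq\{1-o(1)\}\Delta^2Q_\tau(F_0).
\]
Keep only the blocks that meet $[1,\epsilon^{-1/(2\alpha)}m]$. This decreases $Q_\tau$. By Lemmas \ref{l5} and \ref{l6}, it removes mass at most $\epsilon+o(1)$. The retained blocks have length $o(m)$, so the same lemmas bound the retained $2\alpha$th moment by $1+o(1)$. A rescaling now gives a member of $\mathcal F_\alpha$. As $\epsilon$ is arbitrary, Lemma \ref{l3} yields, uniformly,
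\begin{equation}\label{up}
\R(nQ)\le\{1+o(1)\}\varrho_n^2.
\end{equation}

Take any sequence of parameters and of values of $\mathsf S_0$ in the event. Pass to a subsequence along which $\bar g$ converges and $Q/\I\to Q_\infty$. If $\lim\bar g>0$, then $\I\ge\bar g^2/(\bar g+k/n)\ge c$. The error is then $O_p(1/n)=o_p(\varrho_n)$, and the truncated risk tends to zero. If $\bar g\to0$, then $\I\to0$ and $\|\Sigma-\Id\|\to0$, so Theorem \ref{t2}(i) applies. The truncated risk is then at most
\[
\frac{\R(Q_\infty)}{(n\I\varrho_n)^2}+o(1)=\frac{\R(nQ)}{\varrho_n^2}+o(1),
\]
and \eqref{up} completes the proof.

\medskip\noindent\emph{Proof of (ii).} We use a Gaussian prior, as in Pinsker (1980), and treat subjects with undisputed labels as training data. Reale, Price and Robertson (2027) use such a division, with a centred baseline, for change points in time.

\emph{Step 1: the prior.} Fix a small $\epsilon>0$. Choose $F\in\mathcal F_\alpha$ attaining the supremum in $\varrho_n^2$ up to a factor $1-\epsilon$. Truncate $F$ at $x_0=\epsilon^{-1/(2\alpha)}$. Rescale it to have mass $1+\epsilon$ and $2\alpha$th moment at most $1-\epsilon$. Then average it over consecutive cells of length $l_n/m$, where $l_n=\lfloor m^{1/2}\rfloor$, and call the result $F_1$. Averaging changes the moment by $o(1)$ and, by convexity, decreases $Q_\tau$. So $Q_\tau(F_1)\preceq(1+C\epsilon)Q_\tau(F)$.

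Let the $D_{\cdot j}$ be independent $\mathcal N(0,C_j)$, with $C_j=\Delta^2F_1(j/m)/m$, and put $c_j=\tr C_j$. Each nonzero $C_j$ is repeated $l_n$ times, so $\sum_jc_j^2\le C\Delta^4/l_n$. Chebyshev's inequality, Lemma \ref{l5} and \eqref{class} give $P(\delta\in\mathcal D)\to1$. For the rest of this proof, put
\[
Q=\sum_j\phi\{C_j,(n\Omega_*)^{-1}\}=\Delta^2Q_\tau(F_1),\qquad\I=\sum_j\frac{c_j^2}{c_j+1/n},\qquad r=\frac1{n\I}.
\]
Then $\I\to0$ and $\R(nQ)\ge(1-C\epsilon)\varrho_n^2$. Since $F_1$ vanishes beyond $2x_0$, the Cauchy--Schwarz inequality gives $r=O(\varrho_n)$. Pass to a subsequence with $Q/\I\to Q_\infty$.

Let $\gamma_0=\gamma_*+r\omega$, with $\omega$ uniform on the centred ball $\mathbb B_a$ of fixed radius $a$. Let $J_*\T X$ be the linear projection of $\tX I(\gamma_*)$ on $X$, and set $\beta=-J_*\delta$. Then
\[
V_i=D\T\zeta_i+\eta_i,\qquad\zeta_i=\tX_iI_i(\gamma_0)-J_*\T X_i.
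\]
Projecting an estimator onto $\gamma_*+r\mathbb B_a$ does not increase its loss. After projection, the normalized loss is bounded. So the truncation at $t_n$, the prior mass outside $\mathcal D$, and errors of order $o(1)$ in total variation may all be ignored.

\emph{Step 2: reduction to a known direction.} Let $\Sin$ now consist of the subjects in the slab $\mathcal B=\{|Z_1+Z_2\T\gamma_*|\le ar\|Z_2\|\}$. Then $nP(\mathcal B)\asymp1/\I\to\infty$. Outside the slab, $\zeta_i$ does not depend on $\omega$, and
\[
\hat N=\Big(\sum_{i\notin\Sin}\zeta_i\zeta_i\T\Big)^{-1}=n^{-1}\{\Omega_*^{-1}+o_p(1)\}.
\]
Given the outside data, the $D_{\cdot j}$ are independent $\mathcal N(\bar D_{\cdot j},P_j)$, with $P_j\preceq C_j$ and $P_j\preceq\hat N$. Given the covariates, the $\bar D_{\cdot j}$ are independent $\mathcal N\{0,\phi(C_j,\hat N)\}$. By the repetition of the $C_j$, we have $\bar D\bar D\T=Q+o_p(\I)$.

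Let $\zeta$ have rows $\zeta_i\T$, $i\in\Sin$. Given $\omega$, the covariates and the outside data, the inside features are independent over $j$, with laws $\mathcal N(\zeta\bar D_{\cdot j},\Id+\zeta P_j\zeta\T)$. Replace each covariance by $\Id$. Since $x-\log(1+x)\le x^2/2$, the total Kullback--Leibler divergence is at most
\[
C|\Sin|^2\sum_j\|P_j\|^2=O_p(\I^{-2})\sum_j\min(c_j,1/n)^2=O_p\{1/(n\I)\}=o_p(1),
\]
uniformly in $\omega$. Here we used $\min(c,1/n)^2\le2c^2/(nc+1)$. By Pinsker's inequality, we may work in this modified experiment.

\emph{Step 3: the Bayes risk.} In the modified experiment, the log likelihood ratio of $\omega+u$ to the true $\omega$ has the form $\LL_n(u)$ of Section S3. The scores satisfy \eqref{score} with $A=\bar D$ and $\Sigma=\Id$, and the left side of \eqref{slab} is zero. The proof of Theorem \ref{t2}(i) therefore applies on $\mathbb B_a-\omega$.

By Lemma \ref{l2}, the posterior variance of $\omega$ (the trace of its covariance) converges in distribution to the variance of the density proportional to $e^{\LL_{Q_\infty}}$ on $\mathbb B_a-\omega$. These variances are bounded, so their expectations converge too. The Bayes risk for $\omega$ is the average of these expectations over $\omega\in\mathbb B_a$. Write $\omega=a\omega'$ and let $a\to\infty$. By Fatou's lemma and Lemma \ref{l3}, the limit inferior is at least $\R(Q_\infty)$. The quantity in (ii) is therefore at least
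\[
\liminf_n\frac{r^2\R(Q_\infty)}{\varrho_n^2}=\liminf_n\frac{\R(nQ)}{\varrho_n^2}\ge1-C\epsilon.
\]
Let $\epsilon\to0$.

\medskip\noindent\emph{Proof of (iii).} Let $d=1$, $y=\tau\Omega_*$ and $\psi=yF$. We must minimize $y^{-1}\int\psi^2/(1+\psi)$ subject to $\psi\ge0$, $\int\psi=y$ and $\int x^{2\alpha}\psi\le y$. Take $\psi(x)=\psi_a(x/x_a)$ on $(0,x_a]$ and zero beyond, where $x_a^{2\alpha}=\int\psi_a/\int x^{2\alpha}\psi_a$. For the stated $y$, both constraints hold with equality. The derivative of the convex integrand at this $\psi$ is
\[
1-(1+\psi)^{-2}=a\{1-(x/x_a)^{2\alpha}\}_+.
\]
These are the Lagrange conditions, so $\psi$ is optimal.

The value $y$ is continuous in $a$ and tends to $0$ as $a\to0$. As $a\to1$, we have $y\ge\int\psi_a\to\infty$, because $\alpha\ge1$. Thus every $y>0$ occurs. The first limit follows from $0\le1-e_\alpha\le1/\int\psi_a$. For the second, $\psi_a\sim a(1-x^{2\alpha})/2$ as $a\to0$. Hence $x_a^{2\alpha}\to4\alpha+1$ and
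\[
\frac{e_\alpha(y)}y\sim\frac{\int\psi_a^2}{x_a(\int\psi_a)^2}\to\frac{2(2\alpha+1)}{(4\alpha+1)^{1+1/(2\alpha)}}.
\]
This completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Birman, M. Sh. and Solomjak, M. Z. (1980). Quantitative analysis in Sobolev imbedding theorems and applications to spectral theory. \emph{Amer. Math. Soc. Transl. (2)} 114.
\item Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72.
\item Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \emph{Stochastic Process. Appl.} 21.
\item Efroimovich, S. Yu. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. \emph{Autom. Remote Control} 45.
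\item Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59.
\item Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Fischer, A. and Picard, D. (2020). On change-point estimation under Sobolev sparsity. \emph{Electron. J. Stat.} 14.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.
\item Guan, X., Li, Y., Liu, X. and You, J. (2025a). Subgroup learning in functional regression models under the RKHS framework. arXiv:2503.01515.
\item Guan, X., Li, Y. et al. (2025b). Change-plane analysis in functional response quantile regression. arXiv:2503.07332.
\item Hansen, B. E. (2000). Sample splitting and threshold estimation. \emph{Econometrica} 68.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.
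\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.
\item Korostelev, A. and Lepski, O. (2008). On a multi-channel change-point problem. \emph{Math. Methods Statist.} 17.
\item Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. \emph{Ann. Statist.} 49.
\item Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Netw.} 6.
\item Mukherjee, D., Banerjee, M., Mukherjee, D. and Ritov, Y. (2020). Asymptotic normality of a change plane estimator in fixed dimension with near-optimal rate. arXiv:2001.06955.
\item Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.
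\item Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\item Reale, M., Price, C. and Robertson, B. (2027). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
\item Rubin, H. and Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. \emph{Ann. Statist.} 23.
\item Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. \emph{J. Econometrics} 141.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
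\item Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. \emph{Bernoulli} 29.
\item Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. \emph{J. Bus. Econom. Statist.} 39.
\end{list}}

\end{document}
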